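# Order-Independent Multiple Categorization in a Single Trial and Its Cost in Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—The categories formed by a fuzzy adaptive resonance theory (ART) network depend on the order of its inputs and of its vigilance levels. We study the worst-case cost of removing this dependence. A network is described that learns $M$-dimensional quantized inputs in one trial, reaches the same weights in every order, and needs the vigilance only during recall. Let $0\le\varepsilon\le1$ and $\lambda=\ln(1+\varepsilon k)/\varepsilon$, with $\lambda=k$ at $\varepsilon=0$. For a fixed quantization, the network has $M^{O(\lambda)}$ weights. At every vigilance level where $k$ hyperrectangles suffice, it covers the data with $M^{O(\lambda)}$ hyperrectangles that exceed the size limit by a factor of at most $1+\varepsilon$. The exponent of the memory is optimal up to a constant factor. For binary inputs, any fixed vigilance in $[4/5,1)$, large $M$, $k\ge32$, and $\lambda\le M^{1/8}$, every order-independent single-trial learner, even a randomized one, needs $M^{\lambda/128}$ bits or $\exp(M^{1/5})$ categories. A tight tradeoff is also obtained over a range of larger memories. It implies that at such a vigilance, for $k=M$, polynomially many categories require $\exp(M^{\Omega(1)})$ bits, whereas an order-dependent learner needs only $O(M^4)$.

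**Index Terms**—Adaptive resonance theory (ART), category proliferation, incremental learning, memory lower bound, multiple categorization, order independence, vigilance.

## I. INTRODUCTION

This paper examines whether one network can learn economical categorizations at all degrees of generality, with a result that does not depend on the order in which it is taught.

Lavoie, Crespo, and Savaria [1] illustrate multiple categorization with a network that knows both "tulips" and "flowers," and recalls one or the other according to a tuning parameter. They ask that the two categories be learnable in either order. To this end they give fuzzy ART [2] a tunable choice function, and prove that it stabilizes on a finite input set under variable vigilance. Their theorem does not compare the categorizations reached with the best ones, or with those reached in another order. As Section II shows, a change of order can replace one category by exponentially many.

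Input order and the choice of vigilance are both listed as open problems in the survey [3]. Sorting the data beforehand or merging categories afterwards reduces order effects empirically [4]. In a general setting, Cornuéjols [5] relates order independence to strong storage and optimality conditions. Ackerman and Dasgupta [6] prove memory lower bounds for detecting certain cluster structures incrementally, but these bounds apply whether or not the output depends on order. Feldman *et al.* [7] separate sequential from unordered computation by a symmetrized indexing problem. We know of no earlier matching bounds on the cost of order independence for categorization.

Three results are proved here. In each, $k$ bounds the optimal number of categories, and the learner may exceed the size limit by a factor $1+\varepsilon$.

1. For quantized inputs, one set of weights, learned in one trial and independent of order, serves the whole continuum of vigilance levels at which $k$ categories suffice. For fixed $\varepsilon>0$ and fixed quantization, the numbers of weights and of recalled categories are $M^{O(\log k)}$, however long the list (Theorem 1).
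2. For binary inputs, fixed vigilance in $[4/5,1)$, and the range of $k$ stated in the abstract, no order-independent single-trial learner of any architecture improves the memory exponent by more than a constant factor, unless it forms $\exp(M^{1/5})$ categories (Theorem 2). The dependence on $\varepsilon$ is matched down to $\varepsilon=0$.
3. For the same inputs and vigilance, fixed $\varepsilon>0$, and $m$ bits with $(\ln kM)^4\le\ln m\le\min(k,M)^{1/200}$, the least achievable number of categories is $k^{\Theta(\ln M/\ln\ln m)}$ (Theorem 3).

Without order independence, polynomial memory and polynomially many categories suffice, by the online set cover algorithm of [8]. The costs above are therefore due to order independence itself.

Several ingredients are borrowed. The weights are those of Valiant's learner for formulas with short clauses [9]. The recall procedure is related to halving [10], decision tree rank [11], and the container method [12]. The lower bounds use the polynomial designs of [13] and the standard information bound for indexing (see [14]). The upper bound of Theorem 3 uses sampling as in [15].

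Section II reviews fuzzy ART and defines the problem. The network is introduced in Section III, and the lower bounds are stated in Section IV. An example is worked out in Section V. The longer proofs are in the appendices.

## II. FUZZY ART AND PRESENTATION ORDER

Inputs are vectors $\mathbf a\in Q^M$, where $Q=\{0,1/G,\dots,1\}$. They are binary when $G=1$. The complement coded input is $\mathbf I=(\mathbf a,\mathbf a^c)$, with $a_i^c=1-a_i$. A weight vector $\mathbf w=(\mathbf u,\mathbf v^c)$ represents the hyperrectangle

$$R=\{\mathbf a\in[0,1]^M:\mathbf w\le\mathbf I\},$$

whose size, when it is nonempty, is $|R|=\sum_i(v_i-u_i)$. A vigilance level $\rho$ imposes the size limit $S=M(1-\rho)$. We write $k_S(X)$ for the least number of hyperrectangles of size at most $S$ that cover a set or list $X$.

Let $d_j$ be the city-block distance from the input to $R_j$. When tuned to the size limit, the network of [1] selects, among the categories with $|R_j|+d_j\le S$, one that maximizes

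$$T_j=(M-d_j)^2-(|R_j|+d_j-S)^2. \tag{1}$$

An uncommitted category competes with the value $-S^2$. The selected hyperrectangle expands just enough to contain the input.

Two examples show the effect of order. Let $M$ be even, and let $\mathbf y$ range over $\{0,1\}^{M/2}$.

*Order of the inputs:* Present all vectors $(\mathbf y,\mathbf 0)$ and $(\mathbf y,\mathbf 1)$ at $\rho=1/2$. If those of the first kind come first, two categories are formed. If each $(\mathbf y,\mathbf 0)$ is immediately followed by $(\mathbf y,\mathbf 1)$, every pair fills a category to the size limit, and $2^{M/2}$ are formed.

*Order of the vigilance levels:* Present only the vectors $(\mathbf y,\mathbf 0)$. A first trial at $\rho=1/2$ forms one category. A first trial at $\rho=1$ instead forms $2^{M/2}$ singletons. On then lowering $\rho$ to $1/2$, (1) equals $M^2-S^2-2d_j(M-S)$. Every input therefore selects its own singleton, and the general category is never learned.

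To go beyond particular networks, we define a *learner with $m$ bits* as any procedure that reads a list once, is in one of at most $2^m$ states between inputs, and finally outputs a set of hyperrectangles. It may use unlimited computation, the current position in the list, and a random seed that is not charged to its memory.

Given $k$, $S$, and a tolerance $0\le\varepsilon\le1$, the learner *attains $N$* if the following holds for every list $X$ with $k_S(X)\le k$: with probability at least $2/3$, it outputs at most $N$ hyperrectangles, each of size at most $(1+\varepsilon)S$, that cover $X$.

The learner is *order independent* if its output distributions for any two orderings of the same list are within total variation distance $1/6$. Its internal state may depend on order. The lower bounds hold under this weak definition, while the order-independent learners constructed below are deterministic and exactly invariant.

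Finally, let

$$\lambda(k)=\frac{\ln(1+\varepsilon k)}{\varepsilon}\quad(\varepsilon>0),\qquad \lambda(k)=k\quad(\varepsilon=0). \tag{2}$$

This quantity increases with $k$ and decreases with $\varepsilon$.

## III. ORDER-INDEPENDENT CATEGORY RECALL

### A. A Gated Network

A *condition* is a pair $(i,\theta)$ with $1\le i\le2M$ and $\theta\in Q$. An input passes it if $I_i\le\theta$. There are $D=2M(G+1)$ conditions.

Fix an integer $\ell$, the *depth* of the network. A *gate* $g$ is a sequence of at most $\ell$ conditions, and its *height* is $\ell$ minus its length. An input passes $g$ if it passes all its conditions. We write $X_g$ for the inputs of $X$ that pass $g$, and $g(i,\theta)$ for $g$ followed by $(i,\theta)$. The *open* gates consist only of repetitions of $(1,1)$. There is one of each height, and every input passes them.

Each gate of height zero has a binary weight $z_g$, initially one, which obeys the fast learning law

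$$z_g^{(\text{new})}=z_g^{(\text{old})}\wedge\phi_g(\mathbf I). \tag{3}$$

Here $\phi_g(\mathbf I)$ is zero if the input passes $g$, and one otherwise. Learning involves neither competition nor vigilance. Recall at a size limit $S$ has three steps.

*Step 1) Reset:* A gate of height zero is *reset* if $z_g=0$. Proceeding by increasing height, assign to every other gate the vector $\mathbf w_g$ given by

$$w_{gi}=\min\{\theta\in Q: g(i,\theta)\text{ is reset}\}, \tag{4}$$

with $\min\emptyset=\infty$. Let $R_g$ be its hyperrectangle. The gate $g$ is reset if $R_g$ is nonempty and $|R_g|>(1+\varepsilon)S$.

*Step 2) Choice:* Start from the open gate of least height that is not reset. If there is none, recall fails.

*Step 3) Search:* Let $g$ be the current gate. If its height is zero, declare the input unfamiliar. Otherwise, recall $R_g$ if it contains the input. If it does not, take the least $i$ with $I_i<w_{gi}$ and the largest $\theta\in Q$ below $w_{gi}$, move to $g(i,\theta)$, and repeat.

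The output of the network is the set of nonempty $R_g$ that Step 3 can reach. By (4), a category extends in a given direction only as far as the more specific gates attending to that direction have failed their own vigilance test.

### B. Stable Learning at All Vigilance Levels

A reset certifies that the inputs passing the gate require many categories.

*Lemma 1 (Reset):* If a gate $g$ of height $j$ is reset, then $\lambda(k_S(X_g))>j/5$.

*Proof:* If $j=0$, then $X_g$ is nonempty, and $\lambda(1)>0$.

Let $j\ge1$ and write $\mathbf w_g=(\mathbf u,\mathbf v^c)$. Since $R_g$ is nonempty, every $w_{gi}$ is finite, and the $2M$ gates $g(i,w_{gi})$ are reset. Let $n'$ be the least value of $k_S$ on their input sets. By induction, $\lambda(n')>(j-1)/5$, and in particular $n'\ge1$.

Cover $X_g$ by $n=k_S(X_g)$ hyperrectangles of size at most $S$, and fix $i\le M$. At least $n'$ of them contain a point with $a_i\le u_i$, and at least $n'$ contain a point with $a_i\ge v_i$. Hence at least $2n'-n$ have an $i$th side containing $[u_i,v_i]$. Summing the side lengths gives

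$$nS\ge(2n'-n)|R_g|. \tag{5}$$

If $n<2n'$, then (5) and $|R_g|>(1+\varepsilon)S$ imply $S>0$ and

$$n>\frac{2(1+\varepsilon)}{2+\varepsilon}\,n'\ge(1+\varepsilon/3)n'.$$

The inequality $n>(1+\varepsilon/3)n'$ also holds if $n\ge2n'$. As $n$ and $n'$ are integers,

$$n-n'\ge\max(1,\varepsilon n'/3)\ge(1+\varepsilon n')/4 .$$

For $\varepsilon=0$ this completes the induction. For $\varepsilon>0$ it gives $1+\varepsilon n\ge(1+\varepsilon/4)(1+\varepsilon n')$, so that

$$\lambda(n)-\lambda(n')\ge\frac{\ln(1+\varepsilon/4)}{\varepsilon}\ge\frac1{4+\varepsilon}\ge\frac15.\qquad\blacksquare$$

*Theorem 1 (Order-Independent Multiple Categorization):* The network of depth $\ell$ has $D^\ell$ binary weights. They depend only on the set $X\subseteq Q^M$ of inputs presented, and hence reach equilibrium in one trial. For every $S\ge0$ and $0\le\varepsilon\le1$ such that

$$h=\lceil5\lambda(k_S(X))\rceil\le\ell,$$

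recall yields at most $(2M)^h$ hyperrectangles of size at most $(1+\varepsilon)S$, and every input of $X$ recalls one that contains it. Learning an input and performing a recall each take $O(D^\ell)$ operations.

*Proof:* By (3), $z_g=0$ exactly when $X_g\ne\emptyset$. By Lemma 1, the open gate of height $h$ is not reset, so the search starts at height at most $h$.

Each move in Step 3 leads to a gate that the input passes and that, by (4), is not reset. An input of $X$ cannot reach height zero, since every gate of height zero that it passes is reset. It therefore stops at some $R_g$ containing it. No reachable gate is reset, which gives the size bound.

Each gate has at most one successor for each $i$. Thus at most $1+2M+\dots+(2M)^{h-1}\le(2M)^h$ gates of positive height are reachable. Learning and recall each traverse a tree of at most $2D^\ell$ gates. ∎

Induction on the height also shows that, for fixed $S$ and $\varepsilon$, new inputs can only enlarge each $R_g$ and never undo a reset. As in fuzzy ART, no hyperrectangle returns to an earlier value.

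Arbitrary analog inputs can be rounded down to $Q^M$. One then recalls at the size limit $S+M/G$ and extends each side upward by $1/G$. The same count holds, with sizes at most $(1+\varepsilon)S+3M/G$.

For quantized inputs, the tolerance can be removed at a cost subexponential in $M$.

*Corollary 1 (Exact Vigilance):* Let $k\ge2$ and $4\ln k\ln D\le M$. With $\exp(O(\sqrt{M\ln k\ln D}))$ weights and categories, the network yields a cover by hyperrectangles of size at most $S$, for every $S$ with $k_S(X)\le k$.

*Proof:* Take $\varepsilon=\sqrt{\ln k\ln D/M}\le1/2$ and $\ell=\lceil5\lambda(k)\rceil\le6\ln k/\varepsilon$, so that $D^\ell\le e^{6\varepsilon M}$. Bisect the $\lceil2\varepsilon M\rceil$ longest sides of each recalled hyperrectangle. This produces $2^{\lceil2\varepsilon M\rceil}$ pieces, each of size at most $(1-\varepsilon)(1+\varepsilon)S\le S$. ∎

## IV. THE COST OF ORDER INDEPENDENCE

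Throughout this section inputs are binary. The lower bounds hold even for a learner designed for one known vigilance level.

### A. Learning When Order May Matter

*Lemma 2:* For every $k$ and $S$, a deterministic learner with $O(kM^3)$ bits, not required to be order independent, attains $O(kM^2)$ with $\varepsilon=0$.

*Proof:* For a known system of $n$ elements and $n'$ sets, Alon *et al.* [8] give a deterministic algorithm that covers arriving elements by irrevocably adding sets. It uses $O(\log n\log n')$ times the optimal number. Apply it to the $2^M$ inputs and the at most $3^M$ subcubes of size at most $S$, passing it only the inputs not yet covered. Each of these adds a set, so there are $O(kM^2)$ of them. Storing them in order determines the state of the algorithm. ∎

### B. The Memory Threshold

The lower bounds rest on one observation. An order-independent learner must answer as if any given part of the list had come first. If it cannot remember whether an additional input occurred in that part, it must cover this input, although the input was never presented. A list with many parts can force it to cover many such phantom inputs.

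We identify a binary input with the set of features at which it equals one.

*Lemma 3 (Phantom Inputs):* Let $q$ be a power of two, let $1\le\ell\le q$, and let $\Omega$ be a set of at most $M-q^2$ features. Let $\mathcal A$ be a family of at most $k-1$ subsets of $\Omega$, each with at most $S-q^2$ elements. Let $\mu$ be a probability distribution on sets $x\subseteq\Omega$ with $|x|\le q$. Assume that, for every $x$ in its support, each subset of $x$ with fewer than $\ell$ elements lies in a member of $\mathcal A$.

If an order-independent learner with $m\le q^\ell/50$ bits attains $N$, then some $B\subseteq\Omega$ satisfies

$$|B|\le(1+\varepsilon)S+q,\qquad \mu\{x:x\subseteq B\}\ge\frac1{3N}. \tag{6}$$

The proof is in Appendix A. Appendix B derives the following theorem from it.

*Theorem 2 (Memory Threshold):* Fix $4/5\le\rho<1$, and let $M$ be sufficiently large in terms of $\rho$. Let $0\le\varepsilon\le1$, $k\ge32$, and $\lambda=\lambda(k)\le M^{1/8}$. If an order-independent learner with $m$ bits attains $N$, then

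$$m\ge M^{\lambda/128}\qquad\text{or}\qquad N\ge\exp(M^{1/5}).$$

*Corollary 2:* Under the same assumptions, the least value of $\max(m,N)$ over all order-independent learners lies between $M^{\lambda/128}$ and $M^{6\lambda}$.

*Proof:* For large $M$, we have $\exp(M^{1/5})\ge M^{\lambda/128}$. Since $\lambda\ge\ln33$, we also have $(4M)^{\lceil5\lambda\rceil}\le M^{6\lambda}$. Apply Theorems 1 and 2. ∎

In this range the cost is thus $M^{\Theta(k)}$ at exact vigilance, and $M^{\Theta(\log k)}$ at any fixed positive tolerance. Serving all vigilance levels where $k$ categories suffice costs no more than serving one, up to the constant in the exponent.

### C. Trading Memory for Categories

More memory reduces the number of categories, but very slowly. The next theorem is proved in Appendix C.

*Theorem 3 (Tradeoff):* Fix $4/5\le\rho<1$ and $0<\varepsilon\le1$. There are constants $c,C>0$ such that the following holds for sufficiently large $M$. If

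$$(\ln kM)^4\le\ln m\le\min(k,M)^{1/200}, \tag{7}$$

then the least $N$ attained by an order-independent learner with $m$ bits satisfies

$$c\,\frac{\ln k\,\ln M}{\ln\ln m}\le\ln N\le C\,\frac{\ln k\,\ln M}{\ln\ln m}. \tag{8}$$

*Corollary 3 (Separation):* Fix $\rho$ and $\varepsilon$ as in Theorem 3, and let $k=M$. For every $a>0$ there is $b>0$ such that, for large $M$, an order-independent learner attaining $M^a$ needs more than $\exp(M^b)$ bits. An order-dependent learner attains $O(M^3)$ with $O(M^4)$ bits.

*Proof:* Choose $0<b<\min(1/200,c/a)$. For $m=\lfloor\exp(M^b)\rfloor$, (8) gives $N>M^a$, and less memory cannot help. The second statement is Lemma 2. ∎

In the same way, for $k=M$, any order-independent learner with $\exp((\ln M)^{O(1)})$ bits needs $M^{\Omega(\ln M/\ln\ln M)}$ categories. Among such learners, the category count of Theorem 1 is optimal up to a factor $O(\ln\ln M)$ in the exponent.

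## V. AN EXAMPLE

A one-dimensional version of the flowers data of [1] can be followed by hand. Let the tulips be $\{0.1,0.2\}$, the roses $\{0.4,0.5\}$, and the sticks $\{0.9,1\}$. Take $G=10$, $\varepsilon=0$, and $\ell=2$. At height one, $R_g$ is simply the smallest interval containing $X_g$.

- At $\rho=0.9$, the open gate of height two has $u=0.4$ and $v=0.5$. It recalls the roses, and its two successors recall the tulips and the sticks.
- At $\rho=0.6$, it has $u=0.9$ and $v=0.5$, so its interval is empty. Its successors recall the flowers $[0.1,0.5]$ and the sticks.
- At $\rho=0.1$, the open gate of height one is not reset, and it recalls $[0.1,1]$.

All three categorizations are read from the same weights, whatever the presentation order.

## VI. CONCLUSION

General and specific categorizations of quantized data can be learned together in one trial, independently of order, with a guarantee at every vigilance level within the capacity of the network. In the range of Theorem 2, the cost is $M^{\Theta(\lambda(k))}$ for the best learner of any architecture. In the range of Theorem 3, the number of categories achievable with more memory is also determined up to a constant factor in its logarithm.

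These results concern the worst case, and their constants have not been optimized. The gated network is too large for practical use unless its depth is small, and the learners of Lemma 2 and Theorem 3 use exhaustive computation. The restriction to one trial is essential for the lower bounds. If the ends of trials are signaled, Lemma 2 can be made order independent in $O(kM^2)$ trials by learning only the lexicographically first uncovered input of each. The cost for a small number of trials greater than one remains open.

## APPENDIX A

We prove Lemma 3. Let $W$ be a set of $q^2$ features disjoint from $\Omega$.

*The list:* The graphs of the $q^\ell$ polynomials of degree less than $\ell$ over $\mathbb F_q$ are distinct $q$-element subsets of $\mathbb F_q^2$. Any two share fewer than $\ell$ points. For each $x$ in the support of $\mu$, fix an injection of $\mathbb F_q^2$ into $W\cup x$ under which the image $\hat x$ of the graph of zero contains $x$. Let $\mathcal D_x$ be the family of images of the graphs. Every member other than $\hat x$ meets $x$ in fewer than $\ell$ features, and hence lies in $W\cup A$ for some $A\in\mathcal A$.

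Let $\pi$ be a uniformly random permutation of the $M$ features. Form a block $L_x$ by listing the members of $\pi\mathcal D_x$ in lexicographic order. Replace $\pi\hat x$ by the zero vector, and replace each other member by the zero vector independently with probability $1/2$. Define $L'_x$ in the same way, except that $\pi\hat x$ is kept.

Let $L$ be the concatenation of all blocks $L_x$, with independent coins, and let $L_{-x}$ be $L$ without $L_x$. Let $E_x$ be the event that the output consists of at most $N$ hyperrectangles of size at most $(1+\varepsilon)S$, one of which contains $\pi\hat x$.

The list $(L'_x,L_{-x})$ is covered by the point $\pi\hat x$ and the subcubes $\{y:y\subseteq\pi(W\cup A)\}$, $A\in\mathcal A$. These are at most $k$ hyperrectangles of size at most $S$. On this list, therefore, $E_x$ has probability at least $2/3$.

*Removing the phantom:* Fix the learner's seed and a value $\mathcal D$ of $\pi\mathcal D_x$. Suppose the learner reads $\mathcal D$ in lexicographic order, with every member $y$ kept or replaced according to an independent fair bit $b_y$. Let $Z$ be its resulting state. Let $\Delta_y$ be the total variation distance between the laws of $Z$ given $b_y=0$ and given $b_y=1$. Pinsker's inequality and the independence of the bits give

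$$\frac12\sum_{y\in\mathcal D}\Delta_y^2\le\sum_{y\in\mathcal D}\mathrm I(b_y;Z)\le \mathrm H(Z)\le m\ln2,$$

where $\mathrm I$ and $\mathrm H$ denote mutual information and entropy. The mean of $\Delta_y$ over $\mathcal D$ is thus at most $\sqrt{2m\ln2/q^\ell}<1/6$.

Conditionally on $\pi\mathcal D_x=\mathcal D$, the set $\pi\hat x$ is uniform in $\mathcal D$. To see this, take a uniformly random polynomial $P$ of degree less than $\ell$. Through the fixed injection, the map $(u,v)\mapsto(u,v+P(u))$ induces a permutation $\sigma$ of the features, equal to the identity outside the image. It preserves $\mathcal D_x$ and sends $\hat x$ to a uniformly random member. The claim follows because $\pi\sigma$ has the same law as $\pi$.

Given the seed, $\pi$, and $L_{-x}$, the event $E_x$ is determined by the state after the first block. The coins of that block are independent of these data. Replacing $L'_x$ by $L_x$ thus changes the conditional probability of $E_x$ by at most $\Delta_{\pi\hat x}$, whose expectation is below $1/6$. Hence $E_x$ has probability at least $1/2$ on $(L_x,L_{-x})$.

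*Restoring the order:* The list $(L_x,L_{-x})$ is a reordering of $L$. By order independence, $E_x$ has probability at least $1/3$ on $L$, for every $x$. Averaging over $\mu$, some run on $L$ satisfies $\mu\{x:E_x\}\ge1/3$.

One hyperrectangle $R$ of this run contains $\pi\hat x$ for a collection of sets $x$ of measure at least $1/(3N)$. At most $q$ features belong to all these sets $\pi\hat x$. Every other feature in their union contributes a side of length one to $R$. The union $B$ of the sets $x$ in the collection therefore satisfies (6). ∎

## APPENDIX B

We prove Theorem 2. With $1/0=\infty$, let

$$p=\max\bigl(1,\lfloor\min(1/(2\varepsilon),\,k/32)\rfloor\bigr),$$

and let $y$ be the largest integer with $p\,16^y<k$. Since $p\le k/32$, we have $y\ge1$.

*Lemma B.1:* The following inequalities hold:

$$p(y+1)\ge\frac\lambda{32},\qquad 4py\le2\lambda,\qquad(1+\varepsilon)\Bigl(1-\frac3{4p}\Bigr)\le1-\frac1{4p}.$$

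*Proof:* Note that $\varepsilon\le1/p$ in all cases. If $k/32\le1/(2\varepsilon)$, then $p\ge k/64$, so $p(y+1)\ge k/32\ge\lambda/32$. Otherwise $p\ge1/(4\varepsilon)$ and $16^{y+1}\ge k/p\ge\varepsilon k$. Then $\ln(1+\varepsilon k)\le3(y+1)$, and $\lambda\le12p(y+1)$. This proves the first inequality.

The second follows from $py\ln16\le p\ln(1+k/p)\le\lambda$. The third is immediate for $p=1$, and follows from $\varepsilon\le1/(2p)$ for $p\ge2$. ∎

Let $q$ be the power of two in $(M^{1/3}/2,M^{1/3}]$. Let $n$ be the largest multiple of $4py$ such that $(1-3/(4p))n\le S-q^2$. For large $M$,

$$S/2\le n\le4S\le M-q^2,\qquad S\le\Bigl(1-\frac3{4p}\Bigr)n+q^2+2\lambda. \tag{9}$$

Divide a set $\Omega$ of $n$ features into $p$ equal parts, and each part into $4y$ equal groups. Let $\mathcal A$ consist of the sets obtained from $\Omega$ by deleting $3y$ groups of a single part. Each has $(1-3/(4p))n$ elements, and there are $p\binom{4y}{y}\le p\,16^y\le k-1$ of them. A set of fewer than $p(y+1)$ features has at most $y$ features in some part, so it lies in a member of $\mathcal A$.

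Take $\ell=\lceil\lambda/32\rceil\le\min(p(y+1),q)$. Let $\mu$ be the law of the set formed by $q$ independent uniform draws from $\Omega$.

Suppose $m<M^{\lambda/128}$. Then $m\le M^{\ell/4}\le q^\ell/50$ for large $M$, and Lemma 3 applies. By (9) and Lemma B.1, its set $B$ satisfies

$$|B|\le\Bigl(1-\frac1{4p}\Bigr)n+2q^2+4\lambda+q\le\Bigl(1-\frac1{8p}\Bigr)n.$$

The last step holds for large $M$ because $p\le\lambda/2$, and so $n/(8p)\ge(1-\rho)M^{7/8}/8$. Consequently $\mu\{x:x\subseteq B\}\le e^{-q/(8p)}$, and (6) gives

$$3N\ge e^{q/(8p)}\ge\exp(M^{5/24}/8).$$

Since $5/24>1/5$, the theorem follows. ∎

## APPENDIX C

We prove Theorem 3. Write $\Lambda=\ln m$. By (7), both $\Lambda$ and $k$ tend to infinity with $M$. All estimates below are for sufficiently large $M$.

### A. Lower Bound

Take $q$ as in Appendix B, and set

$$\ell=\lceil\Lambda\rceil,\qquad d=\lfloor(\log_2M)/8\rfloor,\qquad s=\lceil32\ln(4\ell)\rceil.$$

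By (7), $s\le d\le\ell\le q$ and $m\le q^\ell/50$. Call two points of $\{0,1\}^d$ *close* if their Hamming distance is at most $d/4$.

*Lemma C.1:* There is a family $\mathcal C$ of at most $\ell^{25}$ subsets of $\{0,1\}^d$, each of density at most $1/4$, such that any $\ell$ or fewer points close to a common point lie in one member of $\mathcal C$.

*Proof:* For a set $T$ of $s$ coordinates, let $C(T,\xi)$ consist of the points that differ from $\xi$ in at most $3s/8$ coordinates of $T$. We use Hoeffding's inequality [16]: for a sample of $s$ bits drawn with or without replacement, the probability that the mean deviates from its expectation by at least $\gamma$ in a given direction is at most $e^{-2\gamma^2s}$.

It follows that $C(T,\xi)$ has density at most $e^{-s/32}\le1/(4\ell)$. It also follows that, if $f$ is close to $\xi$ and $T$ is uniformly random, then $f\notin C(T,\xi)$ with probability at most $1/(4\ell)$. This failure depends only on $T$ and on the difference pattern $f\oplus\xi$.

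Draw $2\ell d$ sets $T$ independently. For a given pattern of weight at most $d/4$, the probability of at least $2d$ failures is at most

$$\binom{2\ell d}{2d}(4\ell)^{-2d}\le(e/4)^{2d}<2^{-d}.$$

Hence some draw has fewer than $2d$ failures for every such pattern. For any $\ell$ points close to $\xi$, one of its sets $T$ fails for none of them. Let $\mathcal C$ consist of all $C(T,\xi)$ with $T$ in this draw. It has at most $2\ell d\,2^s\le4\ell^2(4\ell)^{22.2}\le\ell^{25}$ members. ∎

Let $t=\lfloor\ln(k-1)/(25\ln\ell)\rfloor$. By (7),

$$\frac{\ln k}{50\ln\Lambda}\le t\le M^{1/800}.$$

Let $r$ be the largest integer with $n=t2^dr\le4(S-q^2)$, and put

$$\Omega=\{1,\dots,t\}\times\{0,1\}^d\times\{1,\dots,r\}.$$

Thus $\Omega$ has $t$ layers, each containing $r$ replicas of every point of $\{0,1\}^d$. We have $n\le M-q^2$ and $(1+\varepsilon)S+q\le0.6n$.

A member of $\mathcal A$ is obtained by choosing a member of $\mathcal C$ in each layer and taking all replicas of its points. There are at most $\ell^{25t}\le k-1$ such sets, each with at most $n/4\le S-q^2$ elements.

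To draw $x$ from $\mu$, proceed independently in each layer. Choose $\xi$ uniformly and, for every point close to $\xi$, include $d$ independently and uniformly drawn replicas. Then $|x|\le t2^dd\le q$. By Lemma C.1, the hypotheses of Lemma 3 hold, and we obtain a set $B$ with $|B|\le0.6n$.

In at least $t/4$ layers, $B$ has density at most $0.8$. Fix one of them, and let $F$ be the set of points that have at most $0.9r$ replicas in $B$. The density of $F$ is at least $1/9$. For uniform $\xi\in\{0,1\}^d$ and $h\ge0$, the bounded differences inequality [17] gives

$$\Pr[\xi\in F]\,\Pr[\operatorname{dist}(\xi,F)\ge h]\le e^{-h^2/d}.$$

So $\xi$ is close to a point of $F$ except with probability at most $9e^{-d/16}$. The $d$ replicas drawn for that point all lie in $B$ with probability at most $0.9^d$. The part of $x$ in this layer therefore lies in $B$ with probability at most $9e^{-d/16}+0.9^d\le e^{-d/20}$.

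By independence of the layers and (6), $3N\ge e^{dt/80}$. This is the lower bound in (8).

### B. Upper Bound

Use the weights (3) with depth $\ell=\lfloor\Lambda/\ln(4M)\rfloor$. They occupy at most $m$ bits. By (7),

$$\eta=\frac{\ln k}{\ell}\le2\Lambda^{-1/2}.$$

To recall, find the lexicographically first subcubes $R_1,\dots,R_k$ of size at most $S$ such that every gate with $z_g=0$ is passed by a point of some $R_j$. They exist when $k_S(X)\le k$, because a cover of $X$ has this property. The subcubes found need not themselves cover $X$.

Let $\mathbf w_1,\dots,\mathbf w_k$ be their weight vectors, and set

$$\delta=\varepsilon/4,\qquad t=\Bigl\lceil\frac{4\ln(4M)}{\delta\ln\Lambda}\Bigr\rceil.$$

For each sequence $(j_1,\dots,j_t)\in\{1,\dots,k\}^t$, define $w_i$ as the $(\lfloor\delta t\rfloor+1)$th largest of $w_{j_1i},\dots,w_{j_ti}$. Output the hyperrectangle $R$ of $\mathbf w$ if it is nonempty. The output depends only on the weights, so it is order independent.

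*Size:* Each side of $R$ is contained in the corresponding side of at least $(1-2\delta)t$ terms of $R_{j_1},\dots,R_{j_t}$. Summing over the sides gives $|R|\le S/(1-2\delta)\le(1+\varepsilon)S$.

*Covering:* Fix an input of $X$ with complement code $\mathbf I$, and say that $j$ *misses* component $i$ if $w_{ji}>I_i$. For any $\ell$ components, repetitions allowed, the input passes the gate formed by the conditions $(i,I_i)$. Some $j$ therefore misses none of them.

We claim that some distribution on $\{1,\dots,k\}$ misses each component with probability at most $\eta$. Otherwise, for every nonempty set of indices, some component would be missed by more than a fraction $\eta$ of that set. Choose such a component and discard the indices that miss it. Since $k(1-\eta)^\ell<1$, at most $\ell$ repetitions would discard every index, a contradiction.

Draw $j_1,\dots,j_t$ independently from this distribution. By the Chernoff bound, a given component is missed more than $\delta t$ times with probability at most

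$$(e\eta/\delta)^{\delta t}\le\Lambda^{-\delta t/4}\le\frac1{4M}.$$

Some sequence therefore misses each of the $2M$ components at most $\delta t$ times. Its vector satisfies $\mathbf w\le\mathbf I$, so its hyperrectangle contains the input.

The learner thus attains $N=k^t$. Since $\Lambda\le M$, we have $t=O(\ln M/\ln\Lambda)$, which is the upper bound in (8). ∎
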